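# Joining Times Make Shapley-Fair Data Sharing Immune to False Names

Claude

*Autonomous unpublished manuscript*

## Abstract

Data sharing frameworks commonly reward each party with its Shapley value. A party that can register several identities may raise this reward by splitting its data. Preventing this is very costly when joining times are ignored: a scheme that removes the gain can guarantee only an exponentially small fraction of the Shapley value. We show that joining times remove this obstacle for every monotone valuation function. We construct a time-aware reward scheme under which no party ever gains from any combination of splitting, replicating, withholding and delaying its data. Under independent, identically distributed joining times, each party's expected reward is exactly its Shapley value. A capped version never pays out more than the value of the collaboration, keeps the same incentives, and gives each party at least a quarter of its Shapley value in expectation. Under such a budget, $\Theta(n)$ time slots are necessary and sufficient to guarantee $n$ parties a constant fraction of their Shapley values.

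## 1 Introduction

In *collaborative machine learning* (CML), a mediator pools the data of several parties and rewards them according to their contributions. The usual standard of fairness is the Shapley value [7, 14]. Chen et al. [4] observed that parties join at different times, and designed fair schemes that favor early contributions. They also suggested that a firm holding several datasets could enter the collaboration as several parties [4, App. A].

That freedom can be abused. Suppose that two hospitals are both needed for a useful model, so each has a Shapley value of $1/2$. If one hospital divides its records between two identities that are both needed, it collects $2/3$. Such *false-name* manipulations are a long-standing problem in cooperative game theory [2, 16] and in data markets [1, 3, 8]. When parties also choose their joining times, a manipulator has more options, since it can place its identities between the submissions of others. **Can a mediator be Shapley-fair and still make it optimal for every party to submit all of its data, at once, under one name?**

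We show that **this is possible when rewards depend on joining times and fairness is measured in expectation over those times**. This is the notion of fairness used by Ge et al. [6]. Joining times help because a party can create any number of identities, but none of them can submit its data before the party itself is able to.

There are two challenges. The first is to *recover the Shapley value from quantities that splitting cannot increase*. In Sec. 5, we define the **exclusive value** of a party among those who have already joined. No manipulation increases it, and its average over all stages of the collaboration is exactly the Shapley value. Paying it at rate $1/s$ at time $s$ gives our first scheme (Theorem 6.1), which balances the budget in expectation.

The second challenge is to *stay within the budget in every realization*. Rescaling by the total payout is unsafe, because a party may be able to erase the claims of earlier parties by withholding data. Our second scheme spends the budget backward in time, so a party competes only with claims that it cannot reduce. A correlation inequality shows that every party, however small, keeps a quarter of its Shapley value (Theorem 6.2).

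We also prove that the dependence on time and the use of expectations are both unavoidable (Theorem 4.1), and determine how finely time must be measured (Theorem 6.5). Chen et al. justify early rewards by risk and by the encouragement of others. Our results add a further reason: a Shapley-fair scheme that resists manipulation has to favor early parties.

## 2 Related Work

**Time-Aware Incentives.** The schemes of Chen et al. [4] assume superadditive valuations and fixed identities. They reduce to the Shapley value at equal joining times, so the hospital example applies to them. Ge et al. [6] ask for online value sharing that encourages early arrival and equals the Shapley value on average over arrival orders. They show that some monotone games admit no such mechanism. Zhang et al. [18] give a positive answer for cost sharing, and Lim [10] studies strategic delay under sequential compensation. Our concern is the combination of delay with false names and withholding. App. A gives a closer comparison.

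**False Names and Replication.** Yokoo et al. [16] and Ohta et al. [12] deal with false names by allocating value to a fixed set of underlying skills. Lee et al. [9] similarly value a group through its individual records. Agarwal et al. [1] penalize similar datasets and give up budget balance. Han et al. [8] identify semivalues that resist replication in submodular games. Burnat and Davidson [3] cluster submissions before applying a semivalue. Zanolini and Le [17] obtain a rule that resists splitting under any timing for games with pairwise interactions. Mazorra and Della Penna [11] show that false-name-proof equal sharing wastes all but an exponentially small part of a prize. Todo et al. [15] study false names in online auctions.

Our schemes need no fixed units of data, no similarity test, and no assumption on the valuation beyond monotonicity. To our knowledge, no earlier false-name-proof scheme guarantees each party a constant fraction of its Shapley value in this generality.

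## 3 Problem Formulation

Let $N$ be a set of $n$ parties. A *data valuation function* $v:2^N\to\mathbb R_{\ge0}$ satisfies $v(\emptyset)=0$ and is *monotone*: $v(B)\le v(C)$ whenever $B\subseteq C$. We write $V\triangleq v(N)$ and omit the braces around singletons. The Shapley value is

$$\varphi_i\triangleq\sum_{C\subseteq N\setminus i}\frac{|C|!\,(n-|C|-1)!}{n!}\big(v(C\cup i)-v(C)\big).\tag{1}$$

It is non-negative, and $\sum_i\varphi_i=V$.

The collaboration opens at time $0$ and closes at time $1$. Party $i$ can first submit its data at time $t_i\in(0,1]$. We call $N_s\triangleq\{j:t_j\le s\}$ the *window* at time $s$, and write $t_{\min}\triangleq\min_jt_j$.

As in [4], rewards are decided after closing. A *reward scheme* assigns monetary rewards $r_i(N,v,\mathbf t)\ge0$ that are measurable in $\mathbf t$ and invariant under renaming the parties.

A *manipulation* by party $i$ replaces $i$ with a finite non-empty set $A$ of identities, each joining at a time $t'_a\ge t_i$. The other parties keep their times. The mediator then sees a monotone valuation $v'$ on $N'\triangleq(N\setminus i)\cup A$ such that

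$$v'(C)=v(C)\quad\text{and}\quad v'(C\cup A)\le v(C\cup i)\qquad\forall C\subseteq N\setminus i.\tag{2}$$

Thus the other parties' data are unchanged, and the identities together contribute no more than $i$ could. For example, if $v(C)$ is a monotone function of the union of the datasets in $C$, the identities may submit arbitrary, possibly overlapping subsets of $i$'s dataset.

## 4 Incentives in Data Sharing with False Names

We consider three conditions.

**M1 Manipulation-Proofness.** For every $(N,v,\mathbf t)$, every party $i$ and every manipulation by $i$,
$$\sum_{a\in A}r_a(N',v',\mathbf t')\le r_i(N,v,\mathbf t).$$
This condition involves no probability. It holds even against a party that knows all the data and joining times of the others.

**M2 Shapley Fairness.** Let the joining times be independent and uniform on $(0,1]$. A scheme is *$\alpha$-fair* if $\mathbb E[r_i]\ge\alpha\varphi_i$ for every valuation and every party. It is *exactly fair* if $\mathbb E[r_i]=\varphi_i$.

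*Justification.* If parties become available according to a Poisson process with an unknown constant rate, independently of their data, then their times have this law given their number. Any other known continuous distribution $F$ is handled by replacing $t_i$ with $F(t_i)$.

**M3 Budget.** A scheme has *expected budget* $K$ if $\mathbb E[\sum_ir_i]\le KV$. It has *hard budget* $K$ if $\sum_ir_i\le KV$ for all joining times.

We also refer to the eight incentives of Chen et al. [4], read with real joining times:

- **F1, F2.** $r_i\ge0$ and $r_i\ge v(i)$, respectively.
- **F3.** If $t_i=t_j$ and $v(C\cup i)=v(C\cup j)$ for all $C\subseteq N\setminus\{i,j\}$, then $r_i=r_j$.
- **F4.** If $t_i=t_j$ and $v(C\cup i)\ge v(C\cup j)$ for all such $C$, strictly for at least one, then $r_i>r_j$.
- **F5.** A party whose marginal contributions are all zero receives zero.
- **F6.** Two parties who belong to every coalition of positive value receive equal rewards.
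- **F7.** Joining earlier never lowers a party's reward.
- **F8.** Joining earlier strictly raises $r_i$ if $v(C\cup i)>v(C)+v(i)$ for some set $C$ of earlier parties.

F7 is the special case of M1 with one identity and unchanged data.

Our first result shows what M1 rules out. The *unanimity game* has $v(N)=1$ and $v(C)=0$ for $C\ne N$. Let $\rho(t)$ be the reward of a lone party of value $1$ that joins at time $t$.

**Theorem 4.1.** *Consider any manipulation-proof scheme.*

*(a) In a unanimity game, $r_i\le2^{1-k}\rho(t_{\min})$, where $k\triangleq|N_{t_i}|$.*

*(b) Suppose that the scheme has expected budget $K$, and that it ignores joining times or satisfies F6. Then $\mathbb E[r_i]\le Kn^22^{1-n}\varphi_i$ in the $n$-party unanimity game.*

*(c) Suppose that the scheme is $\alpha$-fair. Then in the $n$-party additive game $v(C)=|C|$, some party receives at least $\alpha\sqrt{\pi n}/2$ for some joining times.*

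The proof is in App. C.1. Part (a) adapts the halving argument of [11]. It shows that no scheme with a constant hard budget can give every party a constant fraction of its Shapley value in every realization. Part (b) shows that joining times must be used and that F6 must be dropped. Part (c) shows that large premiums are needed even when the submitted datasets do not interact.

**Failure of Marginal Contributions.** Paying each party its marginal contribution to its predecessors is exactly fair, but it rewards waiting when datasets are complements. Paying the marginal contribution to its successors is also exactly fair, but it rewards waiting when datasets are substitutes. General valuations, including superadditive ones, contain both kinds of interaction.

## 5 Data Valuation Within a Window

Think of each $\theta\in(0,V]$ as a performance target. Fix a window $W\subseteq N$, and let the parties outside $W$ be added one by one in a random order. A party $i\in W$ earns the target if, at some stage, two things hold:

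- the outsiders added so far reach the target with $i$ alone;
- they miss it with all the other members of $W$ together.

Formally, let $\sigma$ be an ordering of $N$, and let $P$ range over its prefixes, including $\emptyset$ and $N$. For $i\in W$, define

$$X_i(W,\sigma)\triangleq\Big\{\theta:\ \exists P\quad v\big((P\cup W)\setminus i\big)<\theta\le v\big((P\setminus W)\cup i\big)\Big\}.\tag{3}$$

This is a finite union of intervals in $(0,V]$. It depends only on the order that $\sigma$ induces on $N\setminus W$. The **exclusive value** of $i$ in $W$ is its expected total length under a uniformly random $\sigma$:

$$g_i(W)\triangleq\mathbb E_\sigma\,|X_i(W,\sigma)|.$$

We set $g_i(W)\triangleq0$ for $i\notin W$.

**Lemma 5.1 (Exclusivity).** *For each $\sigma$, the sets $X_i(W,\sigma)$ with $i\in W$ are pairwise disjoint. Hence $\sum_ig_i(W)\le V$. Moreover, if $i\in W\subseteq U$, then $g_i(U)\le g_i(W)$.*

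**Lemma 5.2 (Effect of a Manipulation).** *Consider a manipulation by a party $i\in W$. Let $B\subseteq A$ and $W'\triangleq(W\setminus i)\cup B$, and let $g'$ denote exclusive values under $v'$. Then*
$$\sum_{a\in A}g'_a(W')\le g_i(W)\qquad\text{and}\qquad g'_j(W')\ge g_j(W)\quad\forall j\in N\setminus i.$$

An *$s$-random subset* contains each element independently with probability $s$. Let $h_i(s)\triangleq\mathbb E[g_i(E\cup i)]$, where $E$ is an $s$-random subset of $N\setminus i$. The next identity connects exclusive values to the Shapley value.

**Lemma 5.3 (Shapley Identity).** *The function $h_i$ is non-increasing, $h_i(0)\le n\varphi_i$, and*
$$\int_0^1h_i(s)\,ds=\varphi_i.$$

The three lemmas are proved in App. C.2.

## 6 Manipulation-Proof Reward Schemes

Both schemes accumulate exclusive values over time, following the idea of reward cumulation in [4]. They differ in whether the total payout is capped.

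### 6.1 Logarithmic Reward Cumulation

**Theorem 6.1.** *The scheme*
$$r_i\triangleq\int_{t_i}^1g_i(N_s)\,\frac{ds}{s}\tag{4}$$
*is manipulation-proof and exactly fair on all monotone valuations. Its total payout $R\triangleq\sum_ir_i$ satisfies*
$$\mathbb E[R]=V,\qquad\mathbb E[R^2]\le4V^2,\qquad R\le V\ln(1/t_{\min}).$$

A party is in the window at time $s$ with probability $s$, and the weight $1/s$ cancels this probability. **The weight depends only on the clock, so extra identities cannot alter it.** The proof is in App. C.4.

### 6.2 Capped Reward Cumulation

Let
$$Z(s)\triangleq\int_s^1\sum_{j\in N}g_j(N_u)\,\frac{du}{u}$$
be the amount that (4) pays for the times after $s$. We discount the payment for time $s$ according to this amount. If $V=0$, all rewards are zero.

**Theorem 6.2.** *For every $K>1$, the scheme*
$$r_i^{(K)}\triangleq\int_{t_i}^1g_i(N_s)\Big(1-\frac{Z(s)}{2KV}\Big)_+\frac{ds}{s}\tag{5}$$
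*is manipulation-proof, has hard budget $K$, and satisfies*
$$(1-1/K)\,\varphi_i\le\mathbb E\big[r_i^{(K)}\big]\le\varphi_i.$$
*In particular, $\frac12r^{(2)}$ is manipulation-proof and $\frac14$-fair, and it never pays out more than $v(N)$.*

**The mediator can use $K$ to trade its worst-case payout against fairness.** The expected payout is at most $V$ for every $K$. The proof is in App. C.5.

A constant increase in the budget recovers all the incentives of [4] except F6, which Theorem 4.1(b) excludes.

**Corollary 6.3.** *For every $\varepsilon>0$, there is a manipulation-proof, $1$-fair scheme with hard budget $5+\varepsilon$ that satisfies F1, F3, F4, F5, F7 and F8. It also satisfies F2 whenever $v$ is superadditive.*

Computing $g_i$ exactly requires an average over all orderings. Sampling avoids this without weakening the incentives of risk-neutral parties.

**Proposition 6.4 (Efficient Estimation).** *Fix $m\ge1$ in advance. After closing, draw $m$ independent uniform orderings of the submitted identities, and replace each $g_i(W)$ by the average of $|X_i(W,\sigma)|$ over them. Schemes (4) and (5) then use $O(mn^3)$ evaluations of $v$ and satisfy M1 in expectation over the draw. Scheme (4) remains exactly fair. The scheme $\frac12r^{(2)}$ keeps hard budget $1$ and pays party $i$ at least $\big(\frac14-\frac{1+\ln n}{8m}\big)\varphi_i$ in expectation.*

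Both statements are proved in App. C.6.

### 6.3 Discrete Joining Times

Chen et al. [4] record time in discrete slots. Suppose that all identities must use the slots $1,\dots,L$, and that the true joining slots are independent and uniform. The case $L=1$ is the time-agnostic setting.

**Theorem 6.5.**

*(a) For each $L$, there is a manipulation-proof scheme with hard budget $1$ that is $\frac18$-fair on all valuations with $n\le L/8$ parties.*

*(b) Under any manipulation-proof scheme with hard budget $1$, the unanimity game with $n\ge2$ parties has*
$$\mathbb E[r_i]\le\frac{n/L}{e^{(n-1)/(2L)}-1}\,\varphi_i.$$

Hence $\Theta(n)$ slots are necessary and sufficient for a constant guarantee. The proof is in App. C.7.

## 7 Examples and Discussion

**Interchangeable Parties.** Suppose that $n\ge2$, that any $k$ parties together produce value $1$, and that fewer produce $0$, where $1\le k\le n$. Then $g_i(W)=1$ if $W=\{i\}$, and $g_i(W)=0$ otherwise. Scheme (4) pays the first party $\ln(t_{(2)}/t_{(1)})$, where $t_{(1)}\le t_{(2)}$ are the two earliest times. This amount has mean $1$. In the hospital example, splitting can only shorten the period during which a hospital's first identity is alone in the window.

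**Complements and Substitutes Together.** Let a coalition have value $1$ if it contains party $1$ and at least one of parties $2$ and $3$, and value $0$ otherwise. Writing $\ln_+$ for the positive part of the logarithm, scheme (4) gives

$$r_1=\ln_+\frac{\max(t_2,t_3)}{t_1},\qquad r_2=\frac12\ln_+\frac{\min(t_1,t_3)}{t_2},\qquad r_3=\frac12\ln_+\frac{\min(t_1,t_2)}{t_3}.$$

The expectations are $2/3$, $1/6$ and $1/6$, which are the Shapley values.

**Why Durations Are Used.** By Lemma 5.3, a single payment of $g_i(N_{t_i})$ is also exactly fair, and it uses only the order of arrival. However, it violates M1. In the last example, the order $2,1,3$ produces a total payment of $3/2$. A lone party of value $1$ would therefore gain by posing as these three parties. Under (4), the identities are paid for disjoint periods, and the honest party is paid for all of those periods.

## 8 Conclusion

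Joining times reconcile Shapley fairness with resistance to false names, withholding and delay, for every monotone valuation. Fairness is exact when the budget balances in expectation, and it holds within a factor of four under a hard budget. Without joining times, the loss is exponential. App. B discusses the limitations and the remaining questions.

## A Key Differences with Ge et al. [6] and Zhang et al. [18]

**Settings.** Those works allocate the current value or cost after every arrival, using the order of arrival. We allocate once, after closing, and use the actual times. In both settings a party can delay but cannot appear before it is available, which is a standard assumption in online mechanism design [13].

**Incentives.** They protect against delay by a party with one identity and fixed data. M1 also lets the party change its data and create any number of identities. On the other hand, they distribute the whole value or cost in every realization, and our schemes do not.

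**Solutions.** The shuffle mechanism of [18] inserts a player at the earliest position of an auxiliary order where it is pivotal. That idea suggested definition (3) and the first-crossing argument in Lemma 5.3. Their auxiliary order depends on the game. Ours is drawn independently of the game, so false identities cannot influence the relative order of the honest parties.

## B Limitations

**Variable Rewards.** Fairness holds in expectation, and many parties may receive nothing from (4) in a given realization. Theorem 4.1 shows that large disparities are unavoidable under M1, but they matter to risk-averse parties. The fairness guarantees also assume a common distribution of joining times and a fixed closing time. M1 and the hard budgets need no distributional assumption.

**Other Manipulations.** Condition (2) excludes forged data, and valuations that mistake duplicates for new evidence. M1 does not prevent distinct parties from pooling their data under one identity.

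**Open Questions.** We do not know the best fairness constant under hard budget $1$. Our results place it in $[1/4,1]$. We also do not know whether a constant is achievable from the order of arrival alone.

## C Proofs of Theorems

We assume $V>0$ throughout, since the case $V=0$ is trivial.

### C.1 Proof of Theorem 4.1

**(a)** Replacing one party of a unanimity game by several identities that are all needed satisfies (2).

Apply this with $A=\{i\}\cup\{j:t_j>t_i\}$. By M1 and non-negativity, $r_i$ is at most the reward of $i$ in the unanimity game on $N_{t_i}$. Number these $k$ parties so that $t_1\le\dots\le t_k$ and $i=k$. Let $\lambda_m$ be the reward of party $m$ in the unanimity game on $\{1,\dots,m\}$. Then $r_i\le\lambda_k$ and $\lambda_1=\rho(t_{\min})$.

For $m\ge2$, move party $m$ to time $t_{m-1}$. Since delay is a manipulation, its reward is now at least $\lambda_m$. By invariance under renaming, party $m-1$ receives the same reward. These two parties form a manipulation by party $m-1$ of the game on $\{1,\dots,m-1\}$. Therefore $2\lambda_m\le\lambda_{m-1}$, and (a) follows.

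**(b)** Under either assumption, all parties in a unanimity game receive the same reward. Applying (a) to a latest party gives
$$\mathbb E[r_i]\le2^{1-n}\,\mathbb E[\rho(t_{\min})]\le2^{1-n}\sum_j\mathbb E[\rho(t_j)]\le Kn2^{1-n}.$$
The claim follows from $\varphi_i=1/n$.

**(c)** Replace party $i$ by a set $A$ of $n$ identities, and define
$$v'(C\cup B)\triangleq|C|+\mathbf 1\{|B|>|C|\}\qquad(C\subseteq N\setminus i,\ B\subseteq A).$$
This valuation is monotone and satisfies (2). An identity has marginal contribution $1$ if it is preceded by equally many identities and honest parties, and $0$ otherwise. Counting the arrangements of $n$ identities and $n-1$ honest parties gives
$$\sum_{a\in A}\varphi_a(v')=\frac{\sum_{j=0}^{n-1}\binom{2j}{j}\binom{2(n-1-j)}{n-1-j}}{\binom{2n-1}{n}}=\frac{4^n}{2\binom{2n}{n}}\ge\frac{\sqrt{\pi n}}2.$$
Here the numerator equals $4^{n-1}$, and $\binom{2n}{n}\le4^n/\sqrt{\pi n}$.

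Give all $2n-1$ participants independent uniform times. The identities then receive at least $\alpha\sqrt{\pi n}/2$ in total in expectation, and hence in some realization. By M1, party $i$ receives at least as much by joining honestly at time $\min_{a\in A}t'_a$. ∎

### C.2 Properties of the Exclusive Value

**Proof of Lemma 5.1.** Suppose that $\theta$ lies in both $X_i(W,\sigma)$ and $X_j(W,\sigma)$ for distinct $i,j\in W$, with witnessing prefixes $P$ and $Q$. By symmetry, assume $P\subseteq Q$. Then $(P\setminus W)\cup i\subseteq(Q\cup W)\setminus j$, so
$$\theta\le v\big((P\setminus W)\cup i\big)\le v\big((Q\cup W)\setminus j\big)<\theta,$$
a contradiction.

For the last claim, enlarging $W$ can only raise the lower endpoint and lower the upper endpoint of each interval in (3). ∎

**Proof of Lemma 5.2.** Couple uniform orderings $\sigma$ of $N$ and $\sigma'$ of $N'$ so that they agree on $N\setminus i$. Say that a prefix $P$ of $\sigma$ *matches* a prefix $P'$ of $\sigma'$ if $P\setminus i=P'\setminus A$. Every prefix of either ordering has a match in the other.

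Let $a\in B$, let $P'$ witness $\theta\in X'_a(W',\sigma')$, and let $P$ match $P'$. By monotonicity and (2),
$$v\big((P\cup W)\setminus i\big)=v'\big((P'\cup W')\setminus A\big)\le v'\big((P'\cup W')\setminus a\big)<\theta$$
and
$$\theta\le v'\big((P'\setminus W')\cup a\big)\le v'\big((P\setminus W)\cup A\big)\le v\big((P\setminus W)\cup i\big).$$
Thus $X'_a(W',\sigma')\subseteq X_i(W,\sigma)$. The sets on the left are disjoint by Lemma 5.1, so their lengths sum to at most $|X_i(W,\sigma)|$. Identities outside $B$ have exclusive value zero.

Next, let $j\in W\setminus i$, let $P$ witness $\theta\in X_j(W,\sigma)$, and let $P'$ match $P$. Since $i\in W$,
$$v'\big((P'\cup W')\setminus j\big)\le v'\big(((P\cup W)\setminus\{i,j\})\cup A\big)\le v\big((P\cup W)\setminus j\big)<\theta$$
and
$$\theta\le v\big((P\setminus W)\cup j\big)=v'\big((P\setminus W)\cup j\big)\le v'\big((P'\setminus W')\cup j\big).$$
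Thus $X_j(W,\sigma)\subseteq X'_j(W',\sigma')$. For $j\notin W$, both exclusive values are zero. Taking expectations proves both claims. ∎

**Proof of Lemma 5.3.** The function $h_i$ is non-increasing by Lemma 5.1.

Let $c_k$ be the mean of $g_i(E\cup i)$ over the $k$-element subsets $E$ of $N\setminus i$. Since $\int_0^1\binom{n-1}{k}s^k(1-s)^{n-1-k}ds=1/n$,
$$\int_0^1h_i(s)\,ds=\frac1n\sum_{k=0}^{n-1}c_k.$$
As $h_i(0)=c_0$, both remaining claims follow once we show $\sum_kc_k=n\varphi_i$.

Take a uniform ordering $\pi$ of $N\setminus i$. Let $P_m$ be the set of its first $m$ elements and $E_k$ the set of its last $k$ elements. Then $E_k$ is a uniform $k$-element subset, and given $E_k$, the other elements are uniformly ordered. Hence $c_k=\int_0^Vp_k(\theta)\,d\theta$, where
$$p_k(\theta)\triangleq\Pr\big[\exists m\le n-1-k:\ v(P_m\cup E_k)<\theta\le v(P_m\cup i)\big].$$

Fix $\theta\in(0,V]$, and let $M$ be the least $m$ with $v(P_m\cup i)\ge\theta$. It exists because $P_{n-1}\cup i=N$. The right inequality in the event holds exactly when $m\ge M$. Among these $m$, the left inequality is easiest to satisfy at $m=M$. Therefore
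$$p_k(\theta)=\Pr\big[M+k\le n-1,\ v(P_M\cup E_k)<\theta\big].$$

The event $\{M=m\}$ depends only on the first $m$ entries of $\pi$. Given $M$ and the first $M$ entries, the remaining entries are thus uniformly ordered. When $M+k\le n-1$, the last $k$ of them and the first $k$ of them are identically distributed as sets. It follows that
$$p_k(\theta)=\Pr\big[M+k\le n-1,\ v(P_{M+k})<\theta\big].$$

Summing over $k$ counts the indices $m\ge M$ with $v(P_m)<\theta$. So
$$\sum_{k=0}^{n-1}p_k(\theta)=\sum_{m=0}^{n-1}\Pr\big[v(P_m)<\theta\le v(P_m\cup i)\big].$$
Integrating over $\theta$ and using (1) gives
$$\sum_kc_k=\sum_m\mathbb E\big[v(P_m\cup i)-v(P_m)\big]=n\varphi_i.\qquad∎$$

### C.3 A Correlation Inequality

Under uniform joining times, $N_s$ is an $s$-random subset of $N$. Therefore
$$\mathbb E[g_i(N_s)]=s\,h_i(s).\tag{6}$$

**Lemma C.1.** *Let $0<s<u\le1$ and $q\triangleq(u-s)/(1-s)$. For $j\ne i$,*
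$$\mathbb E\big[g_i(N_s)\,g_i(N_u)\big]\le V s\,h_i(u),\tag{7}$$
$$\mathbb E\big[g_i(N_s)\,g_j(N_u)\big]\le s\,h_i(s)\cdot u\,h_j(q).\tag{8}$$
*Consequently,*
$$\mathbb E\int_0^1g_i(N_s)\,Z(s)\,\frac{ds}s\le2V\varphi_i.\tag{9}$$

*Proof.* For (7), use $g_i(N_s)\le V\,\mathbf 1\{t_i\le s\}$. Given $t_i\le s$, the mean of $g_i(N_u)$ is $h_i(u)$.

For (8), the pair $(N_s,N_u)$ has the same law as $(S,S\cup Q)$, where $S$ and $Q$ are independent $s$-random and $q$-random subsets of $N$. By Lemma 5.1,
$$g_j(S\cup Q)\le\mathbf 1\{j\in S\cup Q\}\,g_j(Q\cup j).$$
The last factor depends only on $Q\setminus j$. It has mean $h_j(q)$ and is independent of the pair $(S,\mathbf 1\{j\in Q\})$. By (6), it remains to show
$$\mathbb E\big[g_i(S)\,\mathbf 1\{j\in S\cup Q\}\big]\le u\,\mathbb E[g_i(S)].$$

Let $x\triangleq\mathbb E[g_i(S)\mid j\in S]$ and $y\triangleq\mathbb E[g_i(S)\mid j\notin S]$. Lemma 5.1 gives $x\le y$. The left side equals $sx+(u-s)y$, and the right side equals $u(sx+(1-s)y)$. The right side minus the left side is $s(1-u)(y-x)\ge0$.

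For (9), expand $Z(s)$ as a sum over parties. By (7) and Lemma 5.3, party $i$ contributes at most
$$\int_0^1\int_0^uVs\,h_i(u)\,\frac{ds}s\,\frac{du}u=V\varphi_i.$$
By (8), each party $j\ne i$ contributes at most
$$\int_0^1h_i(s)\int_s^1h_j\Big(\frac{u-s}{1-s}\Big)du\,ds=\varphi_j\int_0^1(1-s)h_i(s)\,ds\le\varphi_i\varphi_j.$$
Since $\sum_{j\ne i}\varphi_j\le V$, this proves (9). ∎

### C.4 Proof of Theorem 6.1

**Manipulation-Proofness.** Consider a manipulation by $i$, and let $N'_s$ be the resulting window. For $s<t_i$, no identity is in $N'_s$. For $s\ge t_i$, we have $i\in N_s$ and $N'_s=(N_s\setminus i)\cup B$ for some $B\subseteq A$. Lemma 5.2 gives $\sum_{a\in A}g'_a(N'_s)\le g_i(N_s)$. Integrating against $ds/s$ proves M1.

**Fairness.** By (6) and Lemma 5.3, $\mathbb E[r_i]=\int_0^1h_i(s)\,ds=\varphi_i$.

**Budget.** Summing over $i$ gives $\mathbb E[R]=V$. Lemma 5.1 gives $R\le V\ln(1/t_{\min})$. Finally, $R=Z(t_{\min})$ and $Z(1)=0$, so the chain rule gives
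$$R^2=2\sum_i\int_0^1g_i(N_s)\,Z(s)\,\frac{ds}s.$$
By (9), $\mathbb E[R^2]\le4V\sum_i\varphi_i=4V^2$. ∎

### C.5 Proof of Theorem 6.2

Let $\psi(z)\triangleq(1-z/(2KV))_+$ and $\Psi(z)\triangleq\int_0^z\psi$. The function $\psi$ is non-increasing, $\Psi$ is non-decreasing, and $\Psi\le KV$.

**Budget.** By the chain rule, the total payout is $\Psi(Z(t_{\min}))\le KV$.

**Fairness.** We have $1-z/(2KV)\le\psi(z)\le1$. Theorem 6.1 and (9) give
$$\varphi_i\ge\mathbb E\big[r_i^{(K)}\big]\ge\varphi_i-\frac{2V\varphi_i}{2KV}=(1-1/K)\varphi_i.$$

**Manipulation-Proofness.** Fix a manipulation by $i$. If $v'(N')=0$, the identities receive nothing, so assume otherwise. On $[t_i,1]$, define
$$x(s)\triangleq g_i(N_s),\qquad y(s)\triangleq\sum_{j\in N\setminus i}g_j(N_s),$$
$$\tilde x(s)\triangleq\sum_{a\in A}g'_a(N'_s),\qquad\tilde y(s)\triangleq\sum_{j\in N\setminus i}g'_j(N'_s).$$
Lemma 5.2 gives $\tilde x\le x$ and $\tilde y\ge y$.

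For a non-negative step function $f$ on $[t_i,1]$, write $I_f(s)\triangleq\int_s^1f(u)\,du/u$ and
$$J(f)\triangleq\int_{t_i}^1f(s)\,\psi\big(I_f(s)+I_y(s)\big)\frac{ds}s.$$
The honest reward is $J(x)$.

By (2), $v'(N')\le V$. The discount at time $s$ after the manipulation is therefore at most
$$\psi\big(I_{\tilde x}(s)+I_{\tilde y}(s)\big)\le\psi\big(I_{\tilde x}(s)+I_y(s)\big).$$
Hence the identities receive at most $J(\tilde x)$ in total.

The chain rule gives
$$J(f)=\Psi\big(I_f(t_i)+I_y(t_i)\big)-\int_{t_i}^1y(s)\,\psi\big(I_f(s)+I_y(s)\big)\frac{ds}s.$$
Increasing $f$ cannot lower the first term or raise the subtracted integral. Thus $J(\tilde x)\le J(x)$. ∎

### C.6 Proofs of Corollary 6.3 and Proposition 6.4

**Proof of Corollary 6.3.** Let $\mu_i\triangleq\min_{C\subseteq N\setminus i}\big(v(C\cup i)-v(C)\big)$, and pay party $i$
$$2r_i^{(2)}+\mu_i+\varepsilon\,2^{-n}(2-t_i)\,\varphi_i.$$
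The first term is $1$-fair. The three terms have hard budgets $4$, $1$ and $\varepsilon$, where $\sum_i\mu_i\le V$ follows by adding the parties one at a time.

Each term satisfies M1:

- The first does by Theorem 6.2.
- For the second, add the identities one at a time to any $C\subseteq N\setminus i$. This gives $\sum_a\mu'_a\le v'(C\cup A)-v'(C)\le v(C\cup i)-v(C)$. Now minimize over $C$.
- For the third, let $C$ be the set of honest predecessors of an identity $a$ in a uniform ordering of $N'$. The marginal contribution of $a$ is at most $v(C\cup i)-v(C)$, and $C$ has the law of the predecessors of $i$ in a uniform ordering of $N$. Hence $\varphi_a(v')\le\varphi_i$. The claim follows from $t'_a\ge t_i$ and $|A|\,2^{1-|A|}\le1$.

F1 is immediate. F3 follows from invariance under renaming, and F7 from M1. For superadditive $v$ we have $\mu_i=v(i)$, which gives F2.

If all marginal contributions of $i$ are zero, every interval in (3) is empty and $\mu_i=\varphi_i=0$. This gives F5.

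Under the hypothesis of F4, (3) gives $X_j(W,\sigma)\subseteq X_i(W,\sigma)$ whenever $i,j\in W$. Exchanging $i$ and $j$ matches each marginal contribution of $j$ with one of $i$ that is at least as large, and strictly larger at least once. So $\mu_i\ge\mu_j$ and $\varphi_i>\varphi_j$, which gives F4.

Under the hypothesis of F8, $\varphi_i>0$. The third term is then strictly decreasing in $t_i$, and the other two are non-increasing. ∎

**Proof of Proposition 6.4.** There are at most $n$ non-empty windows, $n$ parties and $n+1$ prefixes per ordering. This gives the number of evaluations.

Write $\hat g$ for the sampled exclusive values. The proofs of Lemmas 5.1 and 5.2 hold for each ordering, using the stated coupling for the latter. The proofs of the hard budget and of M1 therefore apply to $\hat g$ under that coupling. Since $\hat g$ is unbiased, scheme (4) remains exactly fair.

For the capped scheme, separate the pairs of distinct samples from the pairs of equal samples. Distinct samples are independent, and Lemma 5.1 bounds the terms with equal samples. This gives
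$$\mathbb E\Big[\hat g_i(N_s)\sum_j\hat g_j(N_u)\Big]\le\mathbb E\Big[g_i(N_s)\sum_jg_j(N_u)\Big]+\frac Vm\,s\,h_i(s).$$
So the bound in (9) increases by at most $\frac Vm\int_0^1h_i(s)\ln(1/s)\,ds$. By Lemma 5.3,
$$\int_0^1h_i(s)\ln\frac1s\,ds\le\varphi_i\ln n+n\varphi_i\int_0^{1/n}\ln\frac1{ns}\,ds=(1+\ln n)\varphi_i.$$
The expected reward under the sampled $\frac12r^{(2)}$ is therefore at least
$$\frac12\Big(1-\frac{2+(1+\ln n)/m}{4}\Big)\varphi_i=\Big(\frac14-\frac{1+\ln n}{8m}\Big)\varphi_i.\qquad∎$$

### C.7 Proof of Theorem 6.5

**(a)** Map slot $\tau$ to the time $s_\tau\triangleq\exp(-\sum_{l=\tau}^L1/l)$, set $s_{L+1}\triangleq1$, and run $\frac12r^{(2)}$ on these times. M1 and the hard budget follow from Theorem 6.2.

The interval $[s_\tau,s_{\tau+1})$ has measure $1/\tau$ under $ds/s$. Its window $W_\tau$ consists of the parties with slot at most $\tau$. The windows $(W_\tau)_\tau$ have the same joint law as $(N_{\tau/L})_\tau$ under uniform times, so (6)–(8) apply to them.

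By (6), the uncapped expected reward is $e_i\triangleq\frac1L\sum_{\tau=1}^Lh_i(\tau/L)$. Lemma 5.3 gives
$$\varphi_i\ge e_i\ge\int_{1/L}^1h_i(s)\,ds\ge(1-n/L)\,\varphi_i.$$

The left side of (9) now equals
$$\sum_\tau\frac1{2\tau^2}\,\mathbb E\Big[g_i(W_\tau)\sum_jg_j(W_\tau)\Big]+\sum_{\tau<\tau'}\frac1{\tau\tau'}\,\mathbb E\Big[g_i(W_\tau)\sum_jg_j(W_{\tau'})\Big].$$
We bound its parts in turn.

- By Lemma 5.1, the first sum is at most $Ve_i/2\le V\varphi_i/2$.
- By (7), the terms with $j=i$ in the second sum total at most $\frac VL\sum_{\tau'}h_i(\tau'/L)\le V\varphi_i$.
- By (8), the terms for a fixed $j\ne i$ total at most
$$\frac1L\sum_{\tau<L}h_i(\tau/L)\cdot\frac1L\sum_{d=1}^{L-\tau}h_j\Big(\frac d{L-\tau}\Big)\le\varphi_i\varphi_j,$$
because right Riemann sums of a non-increasing function are at most its integral.

The total is at most $\frac52V\varphi_i$. The expected reward is therefore at least
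$$\frac12\Big(1-\frac nL-\frac58\Big)\varphi_i,$$
which is at least $\varphi_i/8$ when $n\le L/8$.

**(b)** The proof of Theorem 4.1(a) uses only times already in the profile, so it applies to slots. The hard budget gives $\rho\le1$. If party $i$ has slot $\tau$, then $k-1$ is binomial with parameters $n-1$ and $\tau/L$. Hence
$$\mathbb E[r_i]\le\frac1L\sum_{\tau=1}^L\Big(1-\frac\tau{2L}\Big)^{n-1}\le\frac1L\sum_{\tau\ge1}e^{-\tau(n-1)/(2L)}=\frac{1/L}{e^{(n-1)/(2L)}-1}.$$
The claim follows from $\varphi_i=1/n$. ∎
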